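\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\proofref}[1]{\hfill\hbox{(Proof in Section~\ref{#1})}}

\begin{document}

\title{Geometric Back-Off in AoI-Optimal Status Update Control with Partial Battery State Information and Rare Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge node commands status updates from one energy harvesting sensor, whose battery level is reported only in the updates that arrive. A command that meets an empty battery fails at no cost. We ask when it should be repeated so as to minimize the uncapped on-demand age of information.
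For a noiseless channel and i.i.d.\ energy arrivals, the post-update value function is shown to be convex, and the current-next rule, evaluated exactly, is shown to be optimal whenever the last update left energy in the battery.
A chattering phenomenon appears when it left none. Suppose that energy arrives with a small probability $p$ per slot, and that an arrival is smaller than the battery capacity with probability bounded away from zero. Then the optimal retries approach a critical age geometrically, with a ratio $\rho$ given explicitly by the value function. Every optimal policy backs off $\log_{1/\rho}(1/p)+\Oh(1)$ times in a constant fraction of its update cycles. Below this number, allowing only $n$ back-offs incurs a relative loss of order $\rho^{3n}$.
For a packet-drop channel with a sufficiently small drop probability, rare Bernoulli arrivals, and a request in every slot, the same law governs bursts of commands. If the battery holds at least four units, the burst length falls from three to two to one at distances of order $p^{-2/3}$ and $p^{-1/2}$ from the critical age.
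\end{abstract}

\begin{IEEEkeywords}
Age of information, back-off, energy harvesting, Fuller phenomenon, partial battery state information.
\end{IEEEkeywords}

\section{Introduction}

An energy harvesting sensor keeps the age of information (AoI) low by choosing well when to spend each unit of energy. The best choice depends on what the controller knows about the battery. With exact battery state information, the structure is well understood. For Poisson energy arrivals and a noiseless channel, Bacinoglu \emph{et al.}~\cite{bacinoglu} and Arafa \emph{et al.}~\cite{arafa} proved that one should update when the age exceeds a threshold that decreases with the battery level. In~\cite{arafa}, the thresholds are obtained recursively from the optimal age.

Less is known under partial battery state information (pBSI), where a remote edge node issues the commands and sees the battery level only in the updates it receives. This model was introduced in~\cite{hatami21}. Its noiseless case was solved numerically on a truncated belief space in~\cite{hatami22,hatami23}, where a threshold structure was observed in experiments. Wu \emph{et al.}~\cite{wu} found a smaller state space, which records the time since the last failed command, and proposed the current-next (CN) policy for packet-drop channels. The CN policy compares starting now with starting at the next request, and both alternatives repeat the command until it succeeds. Its derivation assumes a threshold structure. When the inferred battery level is zero, it copies the decision for level one. To our knowledge, the structure of the optimal pBSI policy has not been established analytically.

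This leaves a basic question: \emph{what should the edge node do after a command fails?} Retrying at once looks right, since the command was free and the cached status has only become older. However, the failure suggests that the battery is empty. A single new unit is worth holding until a certain critical age, whereas a second unit makes an earlier update desirable. The edge node observes neither arrival. It should therefore pause until a second unit has become sufficiently likely. If the next command fails too, it faces the same problem on a smaller time scale.

We show that this reasoning produces a form of Fuller's phenomenon, the geometric accumulation of switching times known from deterministic optimal control~\cite{fuller,zb}. In that setting, the loss from truncating the switchings can decay exponentially in their number~\cite{zz} (see also~\cite{caponigro}). Shrinking observation intervals also occur in inspection and detection problems with costly observations~\cite{barlow,krishnamurthy}. In our problem, a command carries no price, and the pauses are caused by the hidden battery alone.

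We obtain the following results for a single sensor with uncapped age.

(1) For a noiseless channel, any request probability, and any i.i.d.\ arrivals that are nonzero with probability $p\in(0,1)$, the post-update value function is convex and follows from the optimal cost by one backward recursion. If the last update left energy in the battery, the exact CN rule is optimal and has monotone thresholds. If it left none, retrying in the slot right after a failure is never optimal before the critical age (Theorem~\ref{th:structure}).

(2) Suppose further that $p$ is small and that an arrival is smaller than the battery capacity with probability bounded away from zero. We determine the optimal retry times up to an explicit error (Theorem~\ref{th:law}), the number of back-offs up to an additive constant, and the loss from restricting that number up to a constant factor (Theorem~\ref{th:count}). In particular, policies that retry until success are not asymptotically optimal as $p\to0$.

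(3) For rare Bernoulli arrivals, a request in every slot, and a sufficiently small positive drop probability, the geometric law persists, but the commands come in bursts. We determine the burst lengths away from two transition scales (Theorem~\ref{th:burst}). Larger drop probabilities are not covered.

Section~\ref{sec:model} sets up the model and the retry problem. Sections~\ref{sec:noiseless} and~\ref{sec:drop} state the results for noiseless and packet-drop channels, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} closes with open questions.

We write $x^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $p$, and neither do the constants in $\Oh(\cdot)$. Their dependence on other parameters is stated with each result. ``Small $p$'' means $p\le c$.

\section{System Model and Problem Formulation}\label{sec:model}

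\subsection{Network Model}

We use the single-sensor model of~\cite{wu}, without the cap on the age. The requests $R_t\in\{0,1\}$ and the energy arrivals $E_t\in\mathbb{Z}_{\ge0}$ are independent i.i.d.\ sequences, with
\[
\eta=P\{R_t=1\}\in(0,1],\qquad p=P\{E_t>0\}\in(0,1).
\]
The battery capacity is $\Bb\ge2$. At a request, the edge node either \emph{commands} an update ($A_t=1$) or \emph{skips} and answers from its cache. Without a request, $A_t=0$. A commanded sensor transmits if its battery is not empty, so the battery level obeys
\[
B_{t+1}=\min\{B_t-A_t1\{B_t\ge1\}+E_t,\Bb\}.
\]
Each transmission succeeds independently with probability $\xi\in(0,1]$, and then reports $B_t$. The edge node cannot distinguish a lost packet from an empty battery. The age satisfies $\Delta_{t+1}=1$ after a success and $\Delta_{t+1}=\Delta_t+1$ otherwise. The cost of a policy $\pi$ is
\[
g(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E(R_t\Delta_{t+1}).
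\]

\subsection{Cycles and the Post-Update Value Function}

Successful updates divide time into \emph{cycles}. A cycle starts from a known post-update level $b\in\{0,\dots,\Bb-1\}$, and we number its slots by their ages $t=1,2,\dots,T$. Up to the first command, the level in slot $t$ is $\min\{b+S_t,\Bb\}$, where $S_t$ is a sum of $t$ arrivals. The next post-update level is denoted by $b'$.

A \emph{strategy} $\sigma$ decides at each request, as a function of the requests seen so far in the cycle, whether to command. A \emph{policy} assigns a strategy $\sigma_b$ to each $b$. We require $\E T^2<\infty$, which only excludes strategies that would give infinite cost at a recurrent level. Apart from this, all stationary pBSI policies of~\cite{wu} are included.

A cycle from $b\ge1$ ends at $b-1$ with positive probability. The post-update levels thus have a unique stationary law $\nu$, and $\nu(0)>0$. A cycle costs $\sum_{t\le T}R_t(t+1)-T$, and $R_t$ is independent of $\{T\ge t\}$. By the Markov renewal reward theorem,
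\begin{equation}\label{eq:g}
g(\pi)=\eta\gamma(\pi)-(1-\eta),\qquad \gamma(\pi)=\frac{\E_\nu[T(T+1)/2]}{\E_\nu T}.
\end{equation}
Energy conservation and Jensen's inequality give
\begin{equation}\label{eq:ET}
1/(\Bb p)\le\E_\nu T\le2\gamma(\pi).
\end{equation}
Let $g^*=\inf_\pi g(\pi)$, $\gamma=\inf_\pi\gamma(\pi)$, and $\phi(t)=t(t+1)/2-\gamma t$.

\begin{proposition}\label{pr:bellman}
There is a function $h$ such that $h(b)=\inf_\sigma J_b(\sigma)$ for all $b$, where $J_b(\sigma)=\E_b^\sigma[\phi(T)+h(b')]$. Every policy satisfies
\begin{equation}\label{eq:excess}
\gamma(\pi)-\gamma=\frac{1}{\E_\nu T}\sum_b\nu(b)\,[J_b(\sigma_b)-h(b)].
\end{equation}
If $p\le1/2\le\xi$, then $c\le p\gamma\le C$ and $\max h-\min h\le C/p^2$, with constants depending only on $\Bb$ and $\eta$.
\proofref{pf:basic}
\end{proposition}

Up to an additive constant, $\eta h$ is the post-update value function of~\cite{wu}. We put $h(b)=h(\Bb-1)$ for $b\ge\Bb$, and define the \emph{marginal value} $m(b)=h(b)-h(b+1)$. A strategy for level $b$ is \emph{optimal} if $J_b(\sigma)=h(b)$, and a policy is optimal if all its strategies are. By~\eqref{eq:excess}, any policy with cost $g^*$ uses an optimal strategy at every recurrent level, including $b=0$.

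Now consider a request at age $t$ when the true battery level is $k$. Following~\cite{wu}, let $\Gamma_1$ command at this and all later requests of the cycle, and let $\Gamma_2$ skip this request and command at all later ones. Let $W_i(k,t)$ be the conditional mean of $\phi(T)+h(b')$ under $\Gamma_i$, and put
\[
D(k,t)=W_1(k,t)-W_2(k,t).
\]
Note that $D(0,t)=0$. The next result is an instance of the performance difference identity (see, e.g.,~\cite{kakade}).

\begin{proposition}\label{pr:gain}
Let $\sigma^0$ be the strategy that never skips. Then $J_b(\sigma)=J_b(\sigma^0)-G_b(\sigma)$, where
\begin{equation}\label{eq:gain}
G_b(\sigma)=\E_b^\sigma\sum_{t<T}1\{R_t=1,A_t=0\}\,D(B_t,t).
\end{equation}
\proofref{pf:basic}
\end{proposition}

We call $G_b(\sigma)$ the \emph{gain}. Optimal strategies are those that maximize it.

\subsection{Problem Formulation}

A \emph{back-off} is a failed command after which the next request is skipped. Let $g_n$ be the infimum of $g(\pi)$ over the policies that make at most $n$ back-offs in every cycle. A policy with one age threshold for each $b$ makes none.

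\begin{problem}[The Retry Problem]
Determine when an optimal policy repeats a failed command, how many back-offs it makes, and how $g_n-g^*$ depends on $n$.
\end{problem}

\section{The Noiseless Retry Problem}\label{sec:noiseless}

Throughout this section, $\xi=1$. Let $L$ be the time to the next request, which is geometric with mean $1/\eta$. Since $\E\phi(t+L)-\phi(t)=(t-\gamma)/\eta+1/\eta^2$, we have, for $k\ge1$,
\begin{equation}\label{eq:theta}
D(k,t)=\frac{\theta(k)-t}{\eta},\qquad
\theta(k)=\gamma-\frac1\eta+\eta\,\E[h(k-1)-h(k-1+S_L)].
\end{equation}
Let $\theta_n$ be the mean of $\theta$ evaluated at a sum of $n$ independent arrivals, each conditioned to be nonzero. The \emph{critical age} is $\tau=\theta_1$.

\subsection{The Structure of the Optimal Policy}

\begin{theorem}\label{th:structure}
If $\xi=1$, an optimal policy exists, and the following hold.

(i) The function $h$ is nonincreasing and convex. For $0\le b\le\Bb-2$,
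\begin{equation}\label{eq:recursion}
m(b)=\max_T\frac{-\E\phi(T)+\sum_{j\ge1}P\{S_T>j\}\,m(b+j)}{P\{S_T=0\}},
\end{equation}
where $T$ ranges over the stopping times of the requests with $R_T=1$ and $\E T^2<\infty$.

(ii) For $b\ge1$, it is optimal to command at the first request with $t\ge\E\theta(b+S_t)$. This is an age-threshold rule whose threshold is nonincreasing in $b$.

(iii) For $b=0$, an optimal strategy commands at every request with age $t>\tau$. At ages $t<\tau$, it never commands in the slot right after a failed command.
\proofref{pf:structure}
\end{theorem}

By~\eqref{eq:theta}, the rule in (ii) commands exactly when $\Gamma_1$ is at least as good as $\Gamma_2$ on average. It is the CN rule with the true $h$ and exact expectations. Failures occur only when $b=0$, and we now turn to that case.

\subsection{The Geometric Retry Law}

The \emph{distance} of a slot with age $t$ is $\tau-t$. Suppose that the battery was last known to be empty at distance $x$, either from a failure or from the start of the cycle ($x=\tau$). Let $N_d$ be binomial with parameters $(d,p)$. By~\eqref{eq:gain} and~\eqref{eq:theta}, skipping a request $d$ slots later earns $a(x,d)/\eta$ on average, where
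\begin{equation}\label{eq:a}
a(x,d)=\sum_{n\ge1}P\{N_d=n\}\,[x-d-(\theta_1-\theta_n)].
\end{equation}
A command in that slot fails with probability $(1-p)^d$, and the problem then restarts at distance $x-d$. Define
\begin{equation}\label{eq:rho}
\kappa=p(\theta_1-\theta_2),\qquad \rho=\frac{\kappa}{1+\sqrt{1+\kappa+\kappa^2}},
\end{equation}
so that $\kappa=\rho(2+\rho)/(1-\rho^2)$.

The leading part of~\eqref{eq:a} is $p[d(x-d)-\kappa d^2/2]$, which is homogeneous in $(x,d)$. Put
\[
w=\frac{1-\rho}{1+\rho},\qquad \Phi(x)=\frac w6(x^+)^3,\qquad \Lambda(x,y)=\frac{(x-y)(y-\rho x)^2}{2(1-\rho^2)}.
\]
For $0\le d\le x$ and $y=x-d$, comparing coefficients and then integrating give
\begin{gather}
dy-\frac{\kappa d^2}{2}=\Phi'(y)-\frac{[d-(1-\rho)x][3d-(1-\rho)x]}{2(1-\rho^2)},\label{eq:id1}\\
\int_0^{d}\Bigl[s(x-s)-\frac{\kappa s^2}{2}\Bigr]\mathrm{d}s=\Phi(x)-\Phi(y)-\Lambda(x,y).\label{eq:id2}
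\end{gather}
Over successive commands, the $\Phi$ terms telescope, and the nonnegative penalties $\Lambda$ vanish along the sequence $x,\rho x,\rho^2x,\dots$. The next two theorems transfer this observation to the actual problem. They assume that, for a fixed $\omega>0$,
\begin{equation}\label{eq:assumption}
P\{E_t<\Bb\mid E_t>0\}\ge\omega.
\end{equation}
Bernoulli and Poisson arrivals satisfy this for small $p$. All constants depend only on $\Bb$, $\eta$, and $\omega$.

\begin{theorem}\label{th:law}
Let $\xi=1$, let~\eqref{eq:assumption} hold, and let $p$ be small. Then $c\le p\tau\le C$ and $c\le\rho\le1-c$. Suppose that the battery was last known to be empty at distance $x\in[1,\tau]$, and that a request arrives $d$ slots later with no command in between. The unique optimal action is
\[
\begin{cases}
\text{to skip}, & \text{if } d<(1-\rho)x-C\sqrt{x+px^3},\\
\text{to command}, & \text{if } d>(1-\rho)x+C\sqrt{x+px^3}.
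\end{cases}
\]
\proofref{pf:law}
\end{theorem}

The error term is small relative to $x$ throughout the range $1\ll x\ll1/p$. Let
\begin{equation}\label{eq:nstar}
n^*=\frac{\ln(1/p)}{\ln(1/\rho)}.
\end{equation}

\begin{theorem}\label{th:count}
Let $\xi=1$, let~\eqref{eq:assumption} hold, and let $p$ be small.

(i) Every optimal policy makes at most $n^*+C$ back-offs in each cycle, and at least $n^*-C$ back-offs in a long-run fraction at least $c$ of its cycles.

(ii) For every integer $n$ with $0\le n\le n^*-C$,
\[
c\rho^{3n}\le\frac{g_n}{g^*}-1\le C\rho^{3n}.
\]
\proofref{pf:count}
\end{theorem}

Taking $n=0$ shows that every policy with a single age threshold at $b=0$ has a relative loss bounded away from zero as $p\to0$. This applies to the CN policy whenever its decisions have the threshold form assumed in~\cite{wu}.

\begin{remark}
Condition~\eqref{eq:assumption} cannot be dropped. If every arrival fills the battery, then $\theta_n=\tau$ for all $n$, and the gain from $b=0$ is at most $\sum_{t<\tau}P\{S_t\ge1\}(\tau-t)$. The age threshold $\tau$ attains this bound without any back-off.
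\end{remark}

\section{The Retry Problem with Packet Drops}\label{sec:drop}

In this section, $\eta=1$ and $E_t\in\{0,1\}$. A strategy is then a fixed set of ages at which to command, as long as the cycle lasts. A failure no longer reveals the battery level, so we first redefine $\tau$ and $\kappa$.

\begin{proposition}\label{pr:drop}
Let $\eta=1$ and $E_t\in\{0,1\}$. There are $\xi_0<1$ and constants $c,C$, depending only on $\Bb$, such that the following holds for $\xi_0\le\xi\le1$ and small $p$. Each $D(k,\cdot)$ with $1\le k\le\Bb$ is affine with slope in $[-2,-1/2]$. Write $D(1,t)=\zeta(\tau-t)$ and $\kappa=-pD(2,\tau)/\zeta$. Then
\[
c\le p\tau\le C,\qquad c\le-pD(k,\tau)\le C\quad(2\le k\le\Bb),\qquad \kappa\le1.
\]
\proofref{pf:drop}
\end{proposition}

For $\xi=1$, these definitions agree with the earlier ones. We define $\rho$ from $\kappa$ by~\eqref{eq:rho}, and $n^*$ by~\eqref{eq:nstar}. The bound $\kappa\le1$ gives $\rho\le(\sqrt3-1)/2<0.37$. In particular, the factor $\rho^3$ in Theorem~\ref{th:count} is below $1/20$ for Bernoulli arrivals with $\eta=1$.

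A \emph{burst} is a maximal run of commands scheduled in consecutive slots. Its distance is that of its first command. Let $j^*=\min\{3,\Bb-1\}$.

\begin{theorem}\label{th:burst}
Let $\eta=1$, $E_t\in\{0,1\}$, and $\xi_0\le\xi<1$. There are constants $c,C,K$, depending only on $\Bb$ and $\xi$, such that for small $p$, every optimal strategy for every level $b$ has the following form on the range of distances $\mathcal{I}=[K,1/(Kp)]$.

(i) Some burst has a distance in $[c/p,1/(Kp)]$. If a burst has distance $x\in\mathcal{I}$, the next burst has distance $\rho x+\Oh(\sqrt{x+px^3})$.

(ii) A burst at distance $x\in\mathcal{I}$ has at most $j^*$ commands. For $2\le j\le j^*$, it has at least $j$ commands if $x\ge Cp^{-1+1/j}$, and fewer than $j$ if $x\le cp^{-1+1/j}$.

(iii) The number of commands scheduled in $\mathcal{I}$ is $n^*\sum_{j=1}^{j^*}1/j+\Oh(1)$. For $\Bb\ge4$, this is $\frac{11}{6}n^*+\Oh(1)$.
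\proofref{pf:burst}
\end{theorem}

\begin{remark}
The restriction $\xi\ge\xi_0$ is needed only for Proposition~\ref{pr:drop}, which is proved by comparison with the noiseless channel. That argument does not give a numerical value of $\xi_0$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs of Propositions~\ref{pr:bellman} and~\ref{pr:gain}}\label{pf:basic}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:bellman}]
We use the standard vanishing-discount method~\cite{puterman}. Consider the strategy that skips until age $\lceil\Bb/p\rceil$ and commands at all later requests. After that age, its remaining cycle length is dominated by a geometric variable with parameter $p\eta\xi$. Let $Q$ be its transition matrix on post-update levels, and let $M=\max_b|\E_b\phi(T)|$. There is $\delta>0$ such that $Q(b,\Bb-1)\ge\delta$ for all $b$ and $Q(b,b-1)\ge\delta$ for $b\ge1$. If $p\le1/2\le\xi$, this strategy and~\eqref{eq:ET} give $c\le p\gamma\le C$, and also $M\le C/p^2$ and $\delta\ge c$.

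Since $\phi\ge-\gamma^2/2$, the contraction principle gives, for $\beta\in[1/2,1)$, a solution of
\[
h_\beta(b)=\inf_\sigma\E_b^\sigma[\phi(T)+\beta h_\beta(b')],\qquad -\gamma^2/2\le(1-\beta)h_\beta\le M.
\]
From $h_\beta\le M+\beta Qh_\beta$, the function $u=\max h_\beta-h_\beta\ge0$ satisfies $Qu\le2u+2M+\gamma^2$. Apply this first at a zero of $u$, and then at $\Bb-1,\Bb-2,\dots,1$. It follows that $u\le(4/\delta)^{\Bb}(M+\gamma^2)$.

Along a sequence $\beta\to1$, the function $h_\beta-h_\beta(0)$ converges to some $h$ with the same span bound, and $(1-\beta)h_\beta(0)$ converges to some $\vartheta$. They satisfy $h(b)+\vartheta=\inf_\sigma J_b(\sigma)$. For every policy, stationarity of $\nu$ gives
\[
\sum_b\nu(b)[J_b(\sigma_b)-h(b)]=(\gamma(\pi)-\gamma)\,\E_\nu T.
\]
The infimum over $\pi$ of the left side is $\vartheta$, and that of the right side is zero by~\eqref{eq:ET}. Hence $\vartheta=0$.
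\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:gain}]
Let $\sigma^t$ follow $\sigma$ through age $t$ and never skip afterwards. The strategies $\sigma^{t-1}$ and $\sigma^t$ differ only if $\sigma$ skips a request at age $t$, in which case they continue as $\Gamma_1$ and $\Gamma_2$. Thus $J_b(\sigma^{t-1})-J_b(\sigma^t)$ is the $t$-th term of~\eqref{eq:gain}. Sum over $t$, and note that $J_b(\sigma^t)\to J_b(\sigma)$ because $\E T^2<\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:structure}}\label{pf:structure}

\begin{IEEEproof}[Proof of Theorem~\ref{th:structure}]
By~\eqref{eq:theta}, $D(k,t)\le0$ for all $k$ once $t$ is large. The gain is therefore maximized within a finite set of strategies, and an optimal policy exists.

(i) From level $b+1$, the first command succeeds, and its age $T$ is independent of the arrivals. Hence $h(b+1)=\min_T\E[\phi(T)+h(b+S_T)]$, that is,
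\[
m(b)=\max_T\Bigl\{-\E\phi(T)+\sum_{j\ge0}P\{S_T>j\}\,m(b+j)\Bigr\}.
\]
Moving the term $j=0$ to the left gives~\eqref{eq:recursion}. Every request costs at least one, so $\gamma\ge1/\eta$ by~\eqref{eq:g}. The first request then has $\E\phi(T)=(1/\eta-\gamma)/\eta\le0$, which shows that $m(\Bb-2)\ge0$.

Let $s(b)=m(b)-m(b+1)$. We have $s(\Bb-2)=m(\Bb-2)\ge0$, and $s(b)=0$ for larger $b$. For $b\le\Bb-3$, insert the maximizer $T$ for $m(b+1)$ into the formula for $m(b)$. By downward induction,
\begin{equation}\label{eq:s}
s(b)\ge\frac{\sum_{j\ge1}P\{S_T>j\}\,s(b+j)}{P\{S_T=0\}}\ge P\{S_T\ge2\}\,s(b+1)\ge0.
\end{equation}
Thus $m$ is nonincreasing and nonnegative.

(ii) By (i),
\begin{equation}\label{eq:thetadiff}
\theta(k)-\theta(k+1)=\eta\,\E[m(k-1)-m(k-1+S_L)]\ge\eta p\,s(k-1)\ge0.
\end{equation}
From $b\ge1$, skipping a request at age $t$ earns $[\E\theta(b+S_t)-t]/\eta$. This is strictly decreasing in $t$ and nonincreasing in $b$. The stated rule collects exactly the positive terms.

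(iii) We introduce notation that is also used below. Let $U(x)$ be the maximal gain when the battery is known to be empty at distance $x$. By~\eqref{eq:a}, the gain of each strategy is affine and nondecreasing in $x$. By~\eqref{eq:thetadiff}, $\theta_n$ is nonincreasing. Hence $U$ is convex, nondecreasing, and nonnegative, and it vanishes on $(-\infty,1]$.

Fix $x>0$. Write $a_d=a(x,d)$ and $Z_d=(1-p)^dU(x-d)$. Let $Y_d$ be the maximal gain after slot $d$ if no command was issued in slots $1,\dots,d$. Then
\begin{equation}\label{eq:dp}
Y_0=U(x),\qquad Y_{d-1}=(1-\eta)Y_d+\eta\max\{Z_d,\;Y_d+a_d/\eta\},
\end{equation}
where the two entries correspond to commanding and skipping.

The law of $N_d$ given $N_d\ge1$ increases with $d$ in the likelihood ratio order, so $a_d/P\{N_d\ge1\}$ is decreasing. Also, $Z_d$ is nonincreasing. If $a_d\le0$, then all later $a_{d'}$ are negative, and therefore
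\begin{equation}\label{eq:loss}
Z_d-(Y_d+a_d/\eta)\ge-a_d/\eta\qquad\text{whenever }a_d\le0.
\end{equation}
Since $a_d<0$ for $d>x$, this proves the first claim.

Let $\ell=\ell(x)\le\lceil x\rceil$ be the least $d$ at which commanding is optimal. Then $Y_{d-1}=Y_d+a_d$ for $d<\ell$, and $Y_\ell\le Z_\ell-a_\ell/\eta$. By~\eqref{eq:dp},
\begin{equation}\label{eq:up}
U(x)\le\sum_{d=1}^{\ell}a_d-\frac{a_\ell}{\eta}+(1-p)^\ell U(x-\ell).
\end{equation}
If $x>1$, then $U(x)\ge a_1=p(x-1)>0$. With $\ell=1$, inequality~\eqref{eq:up} would give $U(x)\le(1-p)U(x)$. Hence $\ell\ge2$, which is the second claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:law}}\label{pf:law}

Put $\eps=\eps(x)=px+1/x$, so that $x\sqrt{\eps}=\sqrt{x+px^3}$. Note that $x\eps(x)$ is increasing and at least one.

\begin{IEEEproof}[Proof of Theorem~\ref{th:law}]
The bounds on $\tau$ and $\rho$ follow from Lemma~\ref{le:scales} below. In particular, $\eps\le C$ on $[1,\tau]$.

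We first show that
\begin{equation}\label{eq:mingap}
\ell(x)\ge cx.
\end{equation}
This is trivial if $x\le C$ or $\ell>x$, so assume otherwise. By~\eqref{eq:a} and Lemma~\ref{le:scales}, $a_d\ge cpd(x-d)-Cpd^2$ for $d\le x$. Skipping for a small constant fraction of $x$ slots and never afterwards thus gives $U(x)\ge cpx^3$. Convexity and $U(0)=0$ give $U(x-\ell)\le(1-\ell/x)U(x)$. Since $|a_d|\le Cpdx$, inequality~\eqref{eq:up} yields $(\ell/x)U(x)\le Cp\ell^2x$, and~\eqref{eq:mingap} follows.

Inserting~\eqref{eq:asum} and Lemma~\ref{le:U} into~\eqref{eq:up} gives $\Lambda(x,x-\ell)\le Cx^3\eps$. Together with~\eqref{eq:mingap}, this shows that
\begin{equation}\label{eq:ell}
|\ell(x)-(1-\rho)x|\le Cx\sqrt\eps.
\end{equation}
Skipping is the unique optimal action for $d<\ell(x)$, so the first case is proved.

For the second case, let $(1-\rho)x+C_1x\sqrt\eps<d\le x$ and $y=x-d$. Put $k=x\sqrt\eps\ge1$. For all $z\le x$, convexity and Lemma~\ref{le:U} give
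\[
U(z)-U(z-1)\ge\frac{U(z)-U(z-k)}{k}\ge p\Phi'(z-k)-Cpx^2\sqrt\eps.
\]
Take $z=y-j$, multiply by $\eta(1-\eta)^j$, and sum over $j\ge0$. As $\Phi'$ is $x$-Lipschitz on $(-\infty,x]$, we get
\[
\eta\,[U(y)-\E U(y-L)]\ge p\Phi'(y)-Cpx^2\sqrt\eps.
\]
Now $Z_d-\E Z_{d+L}\ge(1-p)^d[U(y)-\E U(y-L)]$, and $(1-p)^d\ge1-px\ge1-C\sqrt\eps$. Using~\eqref{eq:aexp} and~\eqref{eq:id1}, we obtain
\[
\eta(Z_d-\E Z_{d+L})-a_d\ge p\,\frac{[d-(1-\rho)x][3d-(1-\rho)x]}{2(1-\rho^2)}-Cpx^2\sqrt\eps>0
\]
if $C_1$ is large enough. Commanding now is therefore strictly better than commanding at the next request. For $d>x$, commanding is uniquely optimal by Theorem~\ref{th:structure}. Downward induction on $d$ gives $Y_d=\E Z_{d+L}$ throughout the stated range, and completes the proof.
\end{IEEEproof}

\begin{lemma}\label{le:scales}
Under the assumptions of Theorem~\ref{th:law}, $c\le p\theta(k)\le C$ for all $k\ge1$, and $c\le\kappa\le C$. For $1\le x\le\tau$ and integers $0\le d,\ell\le x+1$, we have $|a(x,d)|\le Cpdx$ and
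\begin{align}
a(x,d)&=p[d(x-d)-\kappa d^2/2]+\Oh(pdx\eps),\label{eq:aexp}\\
\sum_{d=1}^{\ell}a(x,d)&=p[\Phi(x)-\Phi(x-\ell)-\Lambda(x,x-\ell)]+\Oh(p\ell x^2\eps).\label{eq:asum}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $\theta(k)\ge\gamma-1/\eta$ and $P\{S_L>0\}\le p/\eta$. Proposition~\ref{pr:bellman} then gives the bounds on $\theta$, and hence $\kappa\le C$.

In~\eqref{eq:recursion}, let $T$ be the first request after age $\gamma$. This gives $s(\Bb-2)\ge c/p^2$. By Theorem~\ref{th:structure}(ii), the maximizers in~\eqref{eq:s} can be taken with $T\ge\gamma-1/\eta\ge c/p$, so $P\{S_T\ge2\}\ge c$. Thus $s(b)\ge c/p^2$ for all $b\le\Bb-2$. By~\eqref{eq:thetadiff}, $\theta(k)-\theta(k+1)\ge c/p$ for $1\le k<\Bb$, and~\eqref{eq:assumption} gives $\kappa\ge c$.

Next, substitute
\[
P\{N_d\ge1\}=pd+\Oh(p^2d^2),\quad P\{N_d=2\}=\tbinom d2p^2+\Oh(p^3d^3),\quad P\{N_d\ge3\}=\Oh(p^3d^3)
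\]
into~\eqref{eq:a}. This gives~\eqref{eq:aexp}, and hence the bound on $|a|$. Replacing the sum of the main terms by an integral costs $\Oh(p\ell x)$, so~\eqref{eq:asum} follows from~\eqref{eq:id2}. If $-1\le x-\ell<0$, the additional error is $\Oh(p)$.
\end{IEEEproof}

\begin{lemma}\label{le:U}
Under the assumptions of Theorem~\ref{th:law}, $|U(z)-p\Phi(z)|\le Cpx^3\eps(x)$ whenever $1\le x\le\tau$ and $z\le x$.
\end{lemma}

\begin{IEEEproof}
The case $z\le1$ is trivial, and $x^3\eps(x)$ is increasing, so we may take $z=x$.

For the upper bound, iterate~\eqref{eq:up} along $x_0=x$, $x_{i+1}=x_i-\ell(x_i)$, until $x_i\le1$. Apply~\eqref{eq:asum} and discard the terms $-\Lambda$. The $\Phi$ terms telescope, and the errors add up to $\Oh(px^3\eps)$ because $\sum_i\ell(x_i)\le x+1$.

For the lower bound, skip for $k=\lfloor(1-\rho)x\rfloor$ slots and command at the next request. The function $d\mapsto Z_d$ is convex, being a product of nonnegative, nonincreasing, convex functions. By Jensen's inequality,
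\[
U(x)\ge\sum_{d=1}^ka_d+(1-p)^{k+1/\eta}U(y),\qquad y=x-k-1/\eta\in[\rho x-1/\eta,\rho x].
\]
The upper bound gives $U(y)\le Cpx^3$, so replacing the power of $1-p$ by one costs $\Oh(p^2x^4)$. With~\eqref{eq:asum}, it follows that
\[
p\Phi(x)-U(x)\le p\Phi(y)-U(y)+Cp(px^4+x^2).
\]
Iterate until the distance is below one. The errors form geometric series, since $y\le\rho x$ and $\rho\le1-c$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:count}}\label{pf:count}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
\emph{Upper bounds.} Let $x_0=\tau$, and let $x_1>x_2>\cdots$ be the distances of the commands of an optimal strategy for $b=0$. By~\eqref{eq:mingap} and~\eqref{eq:ell}, as long as $x_i\ge1$,
\[
x_{i+1}\le x_i\min\bigl\{1-c,\;\rho\bigl(1+C\sqrt{\eps(x_i)}\bigr)\bigr\}.
\]
The first bound gives $\sum_{i:x_i\ge1}\sqrt{\eps(x_i)}\le C$. The second then gives $x_n\le C\rho^n/p$ whenever $x_n\ge1$. By Theorem~\ref{th:structure}(iii), a failure at distance below one is not a back-off. This proves the upper bound in (i).

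Modify this strategy so that it never skips after its $(n+1)$-th command, and use optimal strategies for $b\ge1$. The resulting policy makes at most $n$ back-offs per cycle. The gain lost is at most $\E U(x_{n+1})\le C\rho^{3n}/p^2$. By~\eqref{eq:excess} and~\eqref{eq:ET}, $\gamma(\pi)-\gamma\le C\rho^{3n}/p$. Since $c\le pg^*\le C$, the upper bound in (ii) follows.

\emph{Lower bounds.} Consider any policy. Jensen's inequality and Proposition~\ref{pr:bellman} give $J_b(\sigma_b)-h(b)\ge\phi(\E_bT)-C/p^2$. We can thus fix $C_2$ such that $\E_bT>C_2/p$ implies $J_b(\sigma_b)-h(b)\ge1/p^2$. Call such a level \emph{slow}. If $b\ge1$ is not slow, a cycle from $b$ ends at $b-1$ with probability at least $\E_b(1-p)^T\ge(1-p)^{C_2/p}\ge c$. Hence $\nu(b-1)\ge c\nu(b)$. Descending from a level with $\nu(b)\ge1/\Bb$, we find a level $b_0$ that is zero or slow and has $\nu(b_0)\ge c$.

An optimal policy has no slow level, so $\nu(0)\ge c$. Lemma~\ref{le:stability} with $z=1$ now completes (i).

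Suppose instead that the policy makes at most $n$ back-offs per cycle. Put $z=c_2\rho^n/p$, with the constant $c_2$ so small that the bound in Lemma~\ref{le:stability} exceeds $n$. We have $z\ge1$ when $n\le n^*-C$. The lemma then forces $J_0(\sigma_0)-h(0)>pz^3$. By~\eqref{eq:excess} and~\eqref{eq:ET}, the level $b_0$ alone gives
\[
\gamma(\pi)-\gamma\ge\frac{c\rho^{3n}}{p^2\gamma(\pi)}.
\]
Either $\gamma(\pi)>2\gamma$, or the right side is at least $c\rho^{3n}/p$. Both cases give the lower bound in (ii).
\end{IEEEproof}

\begin{lemma}\label{le:stability}
Under the assumptions of Theorem~\ref{th:count}, let $z\ge1$, and let $\sigma$ satisfy $J_0(\sigma)-h(0)\le pz^3$. With probability at least $c$, a cycle from $b=0$ under $\sigma$ contains at least $\ln(1/(pz))/\ln(1/\rho)-C$ back-offs.
\end{lemma}

\begin{IEEEproof}
Run $\sigma$ as if all commands failed. Let $X_0=\tau$, and let $X_1>X_2>\cdots$ be the distances of the commands. They depend only on the requests. For $X_i\ge1$, define the $i$-th \emph{gap} to run from $X_i$ to $y_i=X_i-\ell_i$, where $\ell_i=\min\{X_i-X_{i+1},\lfloor X_i\rfloor\}$. Thus $y_i=X_{i+1}$, except possibly for the last gap.

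The quantity $J_0(\sigma)-h(0)=U(\tau)-G_0(\sigma)$ is the \emph{regret} of $\sigma$. By telescoping~\eqref{eq:dp}, it is the expected sum of the nonnegative losses of the individual decisions. Those in gap $i$ have weight $(1-p)^{\tau-X_i}\ge c$. Below, $\delta$ is a small constant and $K$ is a large constant chosen after $\delta$. We may assume $Kz\le\tau$, since otherwise the claim is trivial.

\emph{Step 1: The penalties are small.} Let $1\le X\le\tau$, and let $I$ be the first index with $X_I\le X$. Condition on the past up to that point, and suppose that $x=X_I\ge1$. The continuation of $\sigma$ has a regret $r$ relative to $U(x)$, with $\E[r1\{X_I\ge1\}]\le Cpz^3$.

To bound the gain of the continuation, discard the terms at negative distances, which are negative. Write the sum over skipped requests as the sum over all requests minus the sum over commands. The summand in a slot is determined by earlier requests, so the factor $R_t/\eta$ can be replaced by its mean, which is one. The gain is thus at most the conditional mean of
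\[
\sum_{i\ge I:\,X_i\ge1}(1-p)^{x-X_i}\Bigl[\sum_{d=1}^{\ell_i}a(X_i,d)+\frac{|a(X_i,\ell_i)|}{\eta}\Bigr].
\]
Each weight is $1+\Oh(px)$, each bracket is $\Oh(p\ell_ix^2)$, and $\sum\ell_i\le x$. By~\eqref{eq:asum}, the display is at most $p\Phi(x)-p\sum\Lambda(X_i,y_i)+Cpx^3\eps(x)$. Comparison with Lemma~\ref{le:U} gives
\begin{equation}\label{eq:penalty}
\E\sum_{i:\,1\le X_i\le X}\Lambda(X_i,y_i)\le C\,[X^3\eps(X)+z^3].
\end{equation}

Put $\psi(x)=\sqrt{px+z/x}$, $r_i=y_i/X_i$, and $e_i=\Lambda(X_i,y_i)/X_i^3=\Lambda(1,r_i)$. For $X\ge z$, the right side of~\eqref{eq:penalty} is at most $CX^3\psi(X)^2$. Divide by $X^3\psi(X)$ and sum over $X=2^{-j}\tau\ge z$. Since these values of $\psi(X)$ have a bounded sum, Markov's inequality shows that, with probability at least $7/8$,
\begin{equation}\label{eq:event}
\sum_{i:\,X_i\ge z}\frac{e_i}{\psi(X_i)}\le C.
\end{equation}

\emph{Step 2: No gap is very long.} Let $\Omega$ be the event that, for every $x\in[K,\tau]$, every open interval of distances of length $\delta x$ inside $(0,x)$ contains at least $\eta\delta x/2$ requests. By the Chernoff and union bounds, $P(\Omega)\ge7/8$ for large $K$.

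For $4\le x\le\tau$ and $x/2\le d\le x$, equation~\eqref{eq:a} gives
\[
a(x,d)\le px(x-d)-P\{N_d\ge2\}\,\kappa/p\le px(x-d)-cpx^2.
\]
Fix $\delta\le(1-\rho)/4$ so small that $a(x,d)\le-cpx^2$ whenever $0\le x-d\le2\delta x$. A gap with $X_i\ge Kz$ and $r_i<\delta$ skips all requests at distances in $(\delta X_i,2\delta X_i)$. On $\Omega$, it incurs a loss of at least $cp(Kz)^3$ by~\eqref{eq:loss}. Hence $\Omega$ and such a gap occur together with probability at most $C/K^3\le1/8$.

\emph{Step 3: Counting.} With probability at least $1/2$, both $\Omega$ and~\eqref{eq:event} hold, and $r_i\ge\delta$ for all gaps with $X_i\ge Kz$. Consider only these gaps. Call a gap \emph{long} if $r_i\le(1+\rho)/2$ and \emph{short} otherwise, and let $n$ be the number of long gaps.

A short gap has $\ln(1/r_i)\le Ce_i$. By~\eqref{eq:event} and $\psi\le C$, these logarithms have a bounded sum. The starting points of the long gaps decrease geometrically, so $\sum_{\text{long}}\psi(X_i)\le C$. By the Cauchy--Schwarz inequality and~\eqref{eq:event},
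\[
\sum_{\text{long}}|\ln(r_i/\rho)|\le C\sum_{\text{long}}\sqrt{e_i}\le C.
\]
Therefore $\ln(\tau/(Kz))\le\sum_i\ln(1/r_i)\le n\ln(1/\rho)+C$.

On $\Omega$, each long gap contains a skipped request, so each long gap with $i\ge1$ starts with a back-off. Finally, no energy arrives up to age $\tau$ with probability at least $(1-p)^\tau\ge c$, independently of the requests. All these commands then do fail.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:drop}}\label{pf:drop}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:drop}]
Let $q=1-\xi\le1/2$. Each $W_i(k,t)-\phi(t)$ is affine in $t$. By Proposition~\ref{pr:bellman} and the geometric bound on the remaining cycle length, its slope is $\Oh(1/p)$, and its intercept differs from $h(\Bb-1)$ by $\Oh(1/p^2)$. We have
\begin{align*}
W_1(k,t)&=\xi[\phi(t)+h(k-1)]+qW_2(k-1,t)\qquad(k\ge1),\\
W_2(k,t)&=(1-p)W_1(k,t+1)+pW_1(\min\{k+1,\Bb\},t+1).
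\end{align*}
Expanding $W_2(k,t)-qW_2(k-1,t)$ gives, for $1\le k\le\Bb$,
\[
D(k,t)=\xi[\gamma-1-t+pm(k-1)]+q(1-p)D(k-1,t+1)+qp\,F(k,t+1).
\]
Here $F(k,t)=D(k,t)$ for $k<\Bb$, and $F(\Bb,t)=\xi[\phi(t)+h(\Bb-1)-W_2(\Bb-1,t)]$. By induction on $k$, the function $D(k,\cdot)$ has slope $-1+\Oh(q)$ and intercept $\gamma+pm(k-1)+\Oh(1+q/p)$. For small $q$, this proves the slope bound and gives
\[
p\tau=p\gamma+p^2m(0)+\Oh(p+q),\qquad -pD(k,\tau)=p^2[m(0)-m(k-1)]+\Oh(p+q).
\]
The upper bounds by $C$ follow from Proposition~\ref{pr:bellman}.

If the remaining claims were false, there would be a sequence with $p,q\to0$ along which $\kappa>1$, or along which one of $p\tau$ and $-pD(k,\tau)$, $k\ge2$, has a nonpositive limit. Normalize $h(\Bb-1)=0$, and pass to a subsequence with $p\gamma\to\hat\gamma$ and $p^2h\to\hat h$. For unit arrivals, $\E_\nu T\ge1/p$, so $\hat\gamma\ge1/2$. Let $\hat m(b)=\hat h(b)-\hat h(b+1)$ and $\hat\kappa=\hat m(0)-\hat m(1)$. We reach a contradiction by showing that
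\begin{equation}\label{eq:limit}
\hat m(0)>\dots>\hat m(\Bb-1)=0\qquad\text{and}\qquad\hat\kappa<1.
\end{equation}

From $b\ge1$, the first command succeeds with probability $\xi$. Given that it fails, the mean of $\phi(T)+h(b')$ is always at least $-C/p^2$. That mean is at most $C/p^2$ if the command is issued at an age $\Oh(1/p)$ and repeated in every later slot. Hence
\[
h(b)=\min_t\{\phi(t)+\E h(b-1+S_t)\}+\Oh(q/p^2),
\]
where the minimizer is $\Oh(1/p)$. Let $\hat N_t$ be Poisson with mean $t$, and let $\hat\phi(t)=t^2/2-\hat\gamma t$. In the limit,
\[
\hat h(b)=\min_{t\ge0}\{\hat\phi(t)+\E\hat h(b-1+\hat N_t)\}\qquad(1\le b<\Bb).
\]
The derivations of~\eqref{eq:recursion} and~\eqref{eq:s} apply to this equation. We have $\hat m(\Bb-2)\ge\hat\gamma^2/2>0$, and a positive marginal value has a maximizer $t>0$, for which $P\{\hat N_t\ge2\}>0$. Downward induction gives the first part of~\eqref{eq:limit}.

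Let $t$ be the minimizer for $b=1$. The first-order condition is $t=\hat\gamma+\E\hat m(\hat N_t)$, so
\begin{equation}\label{eq:foc}
\hat\kappa e^{-t}\le t-\hat\gamma\le\hat m(1)+\hat\kappa e^{-t}.
\end{equation}
For $b=0$, use the strategy that skips until age $t/p$ and never afterwards. In the limit, this gives
\[
\hat h(0)\le\hat\phi(t)+\E[\hat h(\hat N_t-1)1\{\hat N_t\ge1\}]+e^{-t}[t-\hat\gamma+1+\hat h(0)].
\]
Subtracting the equation for $\hat h(1)$ and using~\eqref{eq:foc}, we obtain
\[
\hat m(0)\le(1-e^{-t})\hat m(1)+te^{-t}\hat\kappa+e^{-t}[1+\hat m(1)+\hat\kappa e^{-t}],
\]
that is, $\hat\kappa(2\sinh t-t)\le1$. If $\hat\kappa\ge1$, then $t+t^3/3\le1$, so $t<0.82$. But then~\eqref{eq:foc} gives $t\ge1/2+e^{-0.82}>0.9$. Hence $\hat\kappa<1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:burst}}\label{pf:burst}

\begin{IEEEproof}[Proof of Theorem~\ref{th:burst}]
Let $q=1-\xi>0$, and measure gains in units of $\zeta$. For a given slot, let $u_k$ be the probability that the cycle reaches this slot with level $k$ before the decision. If the slot has distance $y$ and is skipped, it earns $\sum_ku_kf_k(y)$, where $f_k(y)=D(k,\tau-y)/\zeta$. By Proposition~\ref{pr:drop}, for $0\le y\le c/p$,
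\begin{equation}\label{eq:f}
f_0=0,\qquad f_1=y,\qquad f_2=-\kappa/p+\Oh(y),\qquad -C/p\le f_k\le-c/p\quad(k\ge2).
\end{equation}
Also, $f_k(y)<0$ for $k\ge1$ and $y<0$. Optimal strategies therefore exist and command at all negative distances, and we consider only such strategies. While the cycle lasts, a command lowers a positive level by one and multiplies its probability by $q$.

Fix an optimal strategy $\sigma$. Its gain after any slot is nonnegative, since it could stop skipping there.

\emph{Step 1: Commands occur on every scale.} We claim that there is $\delta>0$ such that, for $C\le x\le c/p$, the strategy $\sigma$ commands at some distance in $[\delta x,x]$. Suppose that it does not. Evaluate
\[
M=u_0(px)^2+u_1px+\sum_{k\ge2}u_k>0
\]
at the first slot with distance at most $x$. At distances in $[\delta x,x/2]$, we have $\sum_{k\ge2}u_k\ge cM$. At distances in $[0,x]$, we have $u_1\le M/(px)$. By~\eqref{eq:f}, the gain at distances at most $2\delta x$ is bounded above by
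\[
(2\delta x+1)\,2\delta x\,\frac{M}{px}-(\delta x-1)\frac{cM}{p},
\]
with $c$ independent of $\delta\le1/4$. This is negative for small $\delta$ and $x\ge2/\delta$, a contradiction.

\emph{Step 2: The battery is nearly empty.} By Step 1, for $C\le x\le c/p$, there are $\Bb$ commands at distances in $(x,Cx]$. These commands use up any energy stored before distance $Cx$. Consider any strategy that agrees with $\sigma$ at distances above $x$. At distances in $[0,x]$, its level is at most the number of arrivals since distance $Cx$.

It follows that, on this range, $u_k=\Oh((px)^k)$ and $u_0=\bar u(1+\Oh(px))$. Here $\bar u\ge q^b(1-p)^\tau\ge c$ is the probability that the cycle reaches distance $x$. Right after a command, level $k\ge1$ has probability $\Oh((px)^{k+1})$. If the latest command was $d$ slots ago and lies in this range, then
\begin{equation}\label{eq:u}
u_k=\bar u\tbinom dkp^k+\Oh((px)^{k+1})\qquad(1\le k\le\Bb).
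\end{equation}
By~\eqref{eq:f}, skipping such a slot at distance $y$ earns
\begin{equation}\label{eq:earn}
\bar up\,[dy-\kappa d^2/2+\Oh(x^2\eps)],\qquad\eps=\eps(x).
\end{equation}

\emph{Step 3: The commands form geometric clusters.} Suppose that $\sigma$ commands at distance $x_0=x\in[C,c/p]$. Let $x_1>x_2>\cdots$ be the positive distances of its later commands, followed by $0$. By~\eqref{eq:earn} and~\eqref{eq:id2}, the gain after $x$ is
\[
\bar up\Bigl[\Phi(x)-\sum_i\Lambda(x_i,x_{i+1})+\Oh(x^3\eps)\Bigr].
\]
The same formula holds for the continuation with $x_{i+1}=(x_i-\lceil(1-\rho)x_i\rceil)^+$, whose penalties sum to $\Oh(x)$. By optimality, $\sum_i\Lambda(x_i,x_{i+1})\le Cx^3\eps$ for $\sigma$.

As before, call a gap long if $x_{i+1}\le(1+\rho)x_i/2$. A short gap has $\Lambda(x_i,x_{i+1})\ge c(x_i^3-x_{i+1}^3)$. If the range $[C,c/p]$ is chosen so that $\eps$ is small enough, the first long gap therefore starts at $x-\Oh(x\eps)$ and ends at $\rho x+\Oh(x\sqrt\eps)$.

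Call a maximal sequence of commands separated by short gaps a \emph{cluster}. By Step 1 and the preceding paragraph, some long gap lies at a distance of order $1/p$ within $[C,c/p]$. For large $K$, it precedes $\mathcal{I}$. Hence a cluster that meets $\mathcal{I}$ and starts at distance $x$ has width $\Oh(x\eps)$. The next cluster starts at $\rho x+\Oh(x\sqrt\eps)$, and the gaps before and after the cluster have lengths
\begin{equation}\label{eq:gaps}
\ell=\frac{1-\rho}{\rho}\,x\,(1+\oh(1)),\qquad \ell'=(1-\rho)\,x\,(1+\oh(1)).
\end{equation}
From here on, $\oh(1)$ denotes a quantity bounded by $C\sqrt{\eps(x)}$, which is as small as we wish for large $K$. We apply Step 2 with $2x/\rho$ in place of $x$, so that it also covers the preceding gap.

\emph{Step 4: The value of each level after a cluster.} Fix all commands after the cluster. Take a slot at distance $x-\Oh(x\eps)$, and suppose that no command follows it before the next cluster. Let $\alpha_k$ be the gain after this slot, given level $k$ after its decision. We claim that
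\begin{equation}\label{eq:alpha}
\alpha_0=\Oh(px^3),\qquad\alpha_1=\frac{wx^2}{2}(1+\oh(1)),\qquad\alpha_2=-\frac{\kappa\ell'}{p}(1+\oh(1)),\qquad\alpha_k=\Oh(x/p).
\end{equation}
At least $j$ further arrivals occur before the critical age with probability $\Oh((px)^j)$. By~\eqref{eq:f}, under any schedule, the future gain is thus $\Oh(px^3)$ from level $0$, $\Oh(x^2)$ from level $1$, and $\Oh(x/p)$ from any level.

From level $1$, the $s$-th slot of the following gap earns $x-s-\kappa s+\Oh(x\eps)$, and the slots after that gap earn $\Oh(px^3)$ in total. The main terms add up to $x\ell'-(1+\kappa)\ell'^2/2$, which is $(wx^2/2)(1+\oh(1))$ by~\eqref{eq:gaps}. From level $2$, each slot of the gap earns $-\kappa/p+\Oh(x)$, and the later slots earn $\Oh(x^2)$ in total. This proves~\eqref{eq:alpha}.

\emph{Step 5: Each cluster is a single burst.} Suppose that the cluster starts with $i$ consecutive commands, then skips a slot, and later commands again. Delay the first $i$ commands by one slot, so that the skipped slot comes first among these $i+1$ slots. By~\eqref{eq:earn} with $d=1$, the skipped slot used to earn $\Oh(px^2\eps)$. It now earns
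\[
\bar up\,[\ell x-\kappa\ell^2/2+\Oh(x^2\eps)]=\bar up\,\frac{wx^2}{2}(1+\oh(1)).
\]

To compare the later gains, couple the two schedules by moving the arrival of the skipped slot along with that slot. If this arrival is zero, both schedules leave the same state. It is one with probability $p$. In that case, a level of at least two after the $i+1$ slots requires two other arrivals in the window of Step 2, under either schedule. This has probability $\Oh((px)^2)$. From level $0$ or $1$, the later gain is $\Oh(x^2\eps)$, because another command follows within $\Oh(x\eps)$ slots.

The later gain thus changes by $p\,\Oh(x^2\eps+(px)^2x/p)=\Oh(px^2\eps)$. The delay strictly increases the total gain, a contradiction. Together with Steps 1 and 3, this proves (i).

\emph{Step 6: The length of a burst.} Let the burst have $j_0$ commands. For $1\le i\le j_0+1$, let $G^{(i)}$ be the gain when it is replaced by $i$ consecutive commands starting at $x$. For $i\ge2$,
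\[
G^{(i)}-G^{(i-1)}=\sum_{k\ge1}u_k\,(q\alpha_{k-1}-f_k-\alpha_k),
\]
where all quantities refer to the $i$-th slot of the burst. Put $\mu_n=\bar uq^{i-1}(p\ell)^n/n!$ for $n\le\Bb$, and $\mu_n=0$ otherwise. Three kinds of paths have a positive level in slot $i$.
\begin{itemize}
\item Paths with no arrival in slots $2,\dots,i$. By~\eqref{eq:u} at slot $1$, they contribute $\mu_{k+i-1}(1+\oh(1))$ to $u_k$.
\item Paths with level zero after command $i-1$ and an arrival in slot $i$. They contribute $\bar up(1+\oh(1))$ to $u_1$ only.
\item All other paths. The level after a command cannot increase during a burst, so these paths have a positive level after the first command. They also have an arrival in slots $2,\dots,\min\{i,\Bb\}$, since $\Bb$ commands without an arrival empty the battery. Their total probability is $\Oh(p(px)^2)$.
\end{itemize}
Consequently,
\[
u_1=(\mu_i+\bar up)(1+\oh(1)),\qquad u_2=\mu_{i+1}(1+\oh(1))+\Oh(p^3x^2),\qquad\sum_{k\ge3}u_k=\Oh(px\mu_{i+1}+p^3x^2).
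\]
By~\eqref{eq:gaps}, $\kappa\ell\ell'=(2+\rho)wx^2(1+\oh(1))$. Using~\eqref{eq:f} and~\eqref{eq:alpha}, we arrive at
\begin{equation}\label{eq:increment}
G^{(i)}-G^{(i-1)}=\frac{wx^2}{2}\Bigl\{\mu_i\Bigl[\frac{4+2\rho}{i+1}1\{i<\Bb\}-1+\oh(1)\Bigr]-\bar up(1+\oh(1))\Bigr\}.
\end{equation}

Recall that $c\le\rho<0.37$. If $i>j^*$, then $i\ge\Bb$ or $i\ge4$, so the square bracket and hence~\eqref{eq:increment} are negative. If $2\le i\le j^*$, the square bracket lies between positive constants, and $\mu_i$ has order $(px)^i$. Then~\eqref{eq:increment} is positive when $(px)^i\ge Cp$, and negative when $(px)^i\le cp$.

By optimality, the increment is nonpositive at $i=j_0+1$, and it is nonnegative at $i=j_0$ if $j_0\ge2$. Since $(px)^i$ decreases with $i$, statement (ii) follows.

Finally, the relative errors $\sqrt{\eps(x)}$ have a bounded sum over the bursts in $\mathcal{I}$. By (i), an interval $[x',x'']\subseteq\mathcal{I}$ thus contains $\ln(x''/x')/\ln(1/\rho)+\Oh(1)$ bursts. By (ii), the number of bursts with at least $j$ commands is $n^*/j+\Oh(1)$ for $1\le j\le j^*$. Summing over $j$ gives (iii).
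\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Over a noiseless channel, the exact CN rule solves the pBSI problem as long as the battery is known to be nonempty. After an update that empties the battery, and with rare arrivals satisfying~\eqref{eq:assumption}, optimal control needs a logarithmic number of geometrically shrinking pauses. The benefit of further pauses decays geometrically, so $\Oh(\ln(1/\epsilon))$ back-offs per cycle suffice for a relative loss $\epsilon$. In the setting of Theorem~\ref{th:burst}, packet drops preserve the geometric law and replace single retries by bursts of at most three commands.

Whether Proposition~\ref{pr:drop} holds for every $\xi>0$ remains open, and a positive answer would remove the restriction on the drop probability. The retry pattern under packet drops with random requests or larger energy arrivals is also unknown.

\begin{thebibliography}{15}

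\bibitem{bacinoglu}
B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' \emph{J. Commun. Netw.}, 2019, arXiv:1905.06679.

\bibitem{arafa}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, 2020, arXiv:1806.07271.

\bibitem{hatami21}
M.~Hatami, M.~Leinonen, and M.~Codreanu, ``AoI minimization in status update control with energy harvesting sensors,'' \emph{IEEE Trans. Commun.}, 2021, arXiv:2009.04224.

\bibitem{hatami22}
M.~Hatami, M.~Leinonen, and M.~Codreanu, ``Status updating with an energy harvesting sensor under partial battery knowledge,'' 2022, arXiv:2203.10400.

\bibitem{hatami23}
M.~Hatami, M.~Leinonen, and M.~Codreanu, ``Status updating under partial battery knowledge in energy harvesting IoT networks,'' 2023, arXiv:2303.18104.

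\bibitem{wu}
H.~Wu, S.~Yang, J.~Chen, C.~Chen, and A.~Wang, ``Low-complexity AoI-optimal status update control with partial battery state information in energy harvesting IoT networks,'' 2025, arXiv:2504.05807.

\bibitem{fuller}
A.~T. Fuller, ``Relay control systems optimized for various performance criteria,'' in \emph{Proc. 1st IFAC World Congress}, Moscow, 1960.

\bibitem{zb}
M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}. Boston: Birkh\"auser, 1994.

\bibitem{zz}
M.~I. Zelikin and L.~F. Zelikina, ``The deviation of a functional from its optimal value under chattering decreases exponentially as the number of switchings grows,'' \emph{Differential Equations}, vol.~35, 1999.

\bibitem{caponigro}
M.~Caponigro, R.~Ghezzi, B.~Piccoli, and E.~Tr\'elat, ``Regularization of chattering phenomena via bounded variation controls,'' arXiv:1303.5796.

\bibitem{barlow}
R.~E. Barlow, L.~C. Hunter, and F.~Proschan, ``Optimum checking procedures,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~11, 1963.

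\bibitem{krishnamurthy}
V.~Krishnamurthy, ``When to look at a noisy Markov chain in sequential decision making if measurements are costly?'' 2012, arXiv:1208.3291.

\bibitem{kakade}
S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.

\bibitem{puterman}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. New York: Wiley, 1994.

\end{thebibliography}

\end{document}
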